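\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[text={6.75in,9.5in},centering]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\CF{\mathrm{CF}}
\def\Lk{\operatorname{Lk}}
\def\st{\operatorname{st}}
\def\inte{\operatorname{int}}
\def\ol{\overline}

\begin{document}
\begin{center}
\textbf{\Large Convexity of neural codes reduces to degree three}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
A neural code is \emph{convex} if it records the intersection pattern of open convex sets in a Euclidean space. Codes whose \emph{canonical form} has degree at most two are always convex. We show that degree three already contains the whole convexity problem. From the list of codewords of any code $\C$ and a dimension $d$, we compute in polynomial time the canonical form of a code $\D$ that is convex if and only if $\C$ has a convex realization in $\R^d$. This canonical form has degree at most three, the simplicial complex of $\D$ is flag, and $\D$ has no local obstructions. It follows that upper bounds on the numbers of factors $x_i$, of factors $1-x_j$, and of all factors in the elements of the canonical form either force convexity or leave the problem as hard as it is in general. We also give a complete algebraic signature of local obstructions for codes whose minimal covering relations use at most two covering sets. For the same codes, no algorithm decides convexity.

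\medskip
\noindent\textbf{Keywords:} neural coding, convex codes, neural ideal, canonical form, local obstructions, universality

{\small\tableofcontents}

\section{Introduction}

Neurons with convex receptive fields generate convex codes, and one would like to recognize such codes from their combinatorics. Curto, Gross, Jeffries, Morrison, Rosen, Shiu and Youngs \cite{sig} proposed to do this with \emph{algebraic signatures}, which are conditions on the canonical form of the neural ideal. Each element $x_\sigma\prod_{j\in\tau}(1-x_j)$ of the canonical form says that an intersection of receptive fields is covered by $|\tau|$ others. They proved that a code is convex if $|\tau|\le1$ throughout, and singled out $|\tau|\le 2$ as a natural next class. They also observed that this class contains the non-convex code of Lienkaemper, Shiu and Woodstock \cite{LSW}. This leaves open whether a finer signature describes its convex members.

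Later work gave signatures for max intersection-complete codes \cite{RMS} and for inductively pierced codes, which have degree two \cite{CJYZ}. On the negative side, Chen, Frick and Shiu \cite{CFS} showed that the absence of local obstructions is undecidable, and Kunin, Lienkaemper and Rosen \cite{KLR} showed that convexity is $\exists\R$-hard. Their constructions use triangulated spaces and oriented matroids, and are not designed to keep the degree of the canonical form small.

In this paper we show that the convexity of an arbitrary code, in an arbitrary prescribed dimension, is equivalent to the convexity of a code whose canonical form has degree at most three. Section~\ref{sec:background} gives background, Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} illustrates them. Section~\ref{sec:local} treats local obstructions when $|\tau|\le2$. The reduction has two halves: Section~\ref{sec:systems} translates a code into a system of simple constraints on closed convex sets, and Section~\ref{sec:code} translates such a system back into a code. Section~\ref{sec:proofs} assembles the proofs.

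\subsection{Background}\label{sec:background}

\subsubsection*{Algebra of neural codes}
A \emph{code} on $n\ge1$ neurons is a family $\C\subseteq 2^{[n]}$ of \emph{codewords}. We assume that $\emptyset\in\C$ and that every neuron lies in a codeword. The subsets of codewords form a simplicial complex $\Delta(\C)$.

For disjoint $\sigma,\tau\subseteq[n]$, the polynomial $x_\sigma\prod_{j\in\tau}(1-x_j)$ over $\mathbb F_2$, where $x_\sigma=\prod_{i\in\sigma}x_i$, is a \emph{pseudo-monomial}. The \emph{neural ideal} $J_\C$ of \cite{ring} is generated by pseudo-monomials, and contains this one exactly when no codeword contains $\sigma$ and avoids $\tau$. The \emph{canonical form} $\CF(J_\C)$ consists of the pseudo-monomials of $J_\C$ that are minimal under divisibility. All have $\sigma\neq\emptyset$. Those with $\tau=\emptyset$ form $\CF^1(J_\C)$ and correspond to the minimal non-faces of $\Delta(\C)$. The others form $\CF^2(J_\C)$.

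\subsubsection*{Convex codes}
A \emph{convex realization} of $\C$ in $\R^d$ is a family of open convex sets $U_1,\dots,U_n\subseteq\R^d$ such that $\C$ is the set of patterns $\{i\mid p\in U_i\}$, $p\in\R^d$. The code is \emph{convex} if it has such a realization for some $d$. In that case $d=|\C|$ suffices, since we may restrict to an affine subspace containing one point for each codeword. We use the following monotonicity theorem.

\begin{theorem}[{\cite[Theorem 1.3]{CGIK}}]\label{thm:mono}
If $\C$ is convex and $\C\subseteq\C'\subseteq\Delta(\C)$, then $\C'$ is convex.
\end{theorem}

A pair $(\rho,\tau)$ with $\tau\ne\emptyset$ is a \emph{receptive field (RF) relationship} if $x_\rho\prod_{j\in\tau}(1-x_j)\in J_\C$ and $\rho\cup\{j\}\in\Delta(\C)$ for all $j\in\tau$. It is a \emph{local obstruction} if, in addition, the link
$\Lk_\rho(\Delta|_{\rho\cup\tau})=\{\gamma\subseteq\tau\mid \rho\cup\gamma\in\Delta(\C)\}$
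is not contractible. Convex codes have no local obstructions \cite{MRC}.

\subsection{Summary of main results}\label{sec:main}

\paragraph{Reduction to degree three.}
Our target class allows only four kinds of relations.

\begin{definition}
A code is a \emph{cubic flag code} if each element of its canonical form has one of the shapes
$$x_ix_j,\qquad x_i(1-x_j),\qquad x_ix_j(1-x_k),\qquad x_i(1-x_j)(1-x_k).$$
\end{definition}

This restricts the entire canonical form, not just a generating set of $J_\C$. In particular, the simplicial complex of such a code is determined by its edges.

\begin{theorem}\label{thm:main}
There is an algorithm that takes the list of codewords of a code $\C$ on $n$ neurons and an integer $d\geq1$, runs in time polynomial in $n$, $|\C|$ and $d$, and outputs the canonical form of a cubic flag code $\D$ with no local obstructions such that
$$\D\text{ is convex}\iff \C\text{ has a convex realization in }\R^d.$$
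In particular, for $d=|\C|$, the code $\D$ is convex if and only if $\C$ is convex.
\end{theorem}

The dimension in which $\D$ is realized is unrestricted. Thus even the embedding dimension of a general code can be determined by asking only whether certain cubic flag codes are convex.

Call a class of codes \emph{universal} if Theorem~\ref{thm:main} holds with $\D$ in that class. We obtain a complete classification of the following degree bounds.

\begin{corollary}\label{cor:dich}
Let $s,t,r\in\{1,2,\dots,\infty\}$. Consider the class of codes for which every element $x_\sigma\prod_{j\in\tau}(1-x_j)$ of the canonical form satisfies $|\sigma|\le s$, $|\tau|\le t$ and $|\sigma|+|\tau|\le r$. Then one of the two rows below applies.
\begin{center}
\begin{tabular}{lcl}
Bounds on $\CF(J_\C)$ && Property of the class\\
\midrule
$s=1$, or $t=1$, or $r\le2$ & $\Rightarrow$ & every code is convex\\
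$s\ge2$, $t\ge2$ and $r\ge3$ & $\Rightarrow$ & universal\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The first row follows from signatures in \cite{sig}, and the second row is new.

\paragraph{What signatures can detect when $|\tau|\le2$.}
Local obstructions in this class have a complete signature, which extends signature A-1 of \cite{sig}. It can be checked from the canonical form in polynomial time.

\begin{theorem}\label{thm:local}
Suppose that $|\tau|\le2$ for every element of $\CF(J_\C)$. Then $\C$ has a local obstruction if and only if there are
$$x_\sigma(1-x_i)(1-x_j)\in\CF^2(J_\C)\quad\text{and}\quad x_\omega x_ix_j\in\CF^1(J_\C),$$
with $\omega$ possibly empty, such that neither $x_{\sigma\cup\omega}x_i$ nor $x_{\sigma\cup\omega}x_j$ lies in $J_\C$.
\end{theorem}

The construction behind Theorem~\ref{thm:main} shows that convexity has no such description.

\begin{corollary}\label{cor:nosig}
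The canonical forms of convex cubic flag codes are not recursively enumerable. No algorithm decides whether a cubic flag code with no local obstructions is convex.
\end{corollary}

So no effective list of sufficient conditions, finite or infinite, accounts for all convex codes with $|\tau|\le 2$.

\subsection{Examples illustrating main results}\label{sec:examples}

\begin{example}[Theorem~\ref{thm:local}]
The code $\{\emptyset,123,124,134,234\}$ is used in \cite{sig} to show that the links of minimal RF relationships can miss every local obstruction. Its canonical form contains $x_1(1-x_3)(1-x_4)$ and $x_1x_2x_3x_4$, while $x_1x_2x_3$ and $x_1x_2x_4$ are not in its ideal. The signature of Theorem~\ref{thm:local} therefore applies, with $\sigma=\{1\}$ and $\omega=\{1,2\}$.
\end{example}

\begin{example}[Theorem~\ref{thm:main}: why auxiliary neurons do not suffice]
One might try to shorten $U_0\subseteq U_1\cup U_2\cup U_3$ to $U_0\subseteq U'\cup U_3$ and $U'\subseteq U_1\cup U_2$. Let $U_0$ be a disk covered by three slightly thickened sectors of angle $2\pi/3$. A convex set containing $U_0\setminus U_3$ is not contained in $U_1\cup U_2$, so no $U'$ exists. Even when $U'$ does exist, the original relation remains in the ideal. We handle the first difficulty by passing to convex functions, whose sums can express covers of any length. We handle the second by imposing each constraint only in a narrow wedge, so that different constraints interact only along the common edge of the wedges.
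\end{example}

\section{Detecting local obstructions when $|\tau|\le2$}\label{sec:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If the signature holds, then $(\sigma\cup\omega,\{i,j\})$ is an RF relationship whose link is two isolated points.

Suppose that it fails. Let $(\rho,\tau)$ be an RF relationship with link $\Gamma$. Its pseudo-monomial is divisible by some $x_\sigma\prod_{j\in\tau'}(1-x_j)\in\CF(J_\C)$, and $\tau'\ne\emptyset$ because $\rho$ is a face. For each $\gamma\in\Gamma$, a codeword containing $\rho\cup\gamma$ meets $\tau'$. Hence $\Gamma$ is the union of the closed stars of the vertices in $\tau'$. If $|\tau'|=1$, then $\Gamma$ is a cone.

Let $\tau'=\{i,j\}$, and let $\gamma$ lie in both stars. If $\rho\cup\gamma\cup\{i,j\}$ were not a face, it would contain a minimal non-face, necessarily of the form $\omega\cup\{i,j\}$. This would give the signature. Hence $\st(i)\cap\st(j)$ is the star of the edge $\{i,j\}$. A union of two contractible complexes with contractible intersection is contractible.
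\end{proof}

\section{From codes to systems of convex sets}\label{sec:systems}

\subsection{Function systems}

A function $f:\R^q\to\R$ is \emph{sublinear} if it is convex and positively homogeneous. If such an $f$ takes a negative value, then $\{f<0\}$ is the interior of $\{f\le0\}$ and is dense in it.

A \emph{function system} on $\R^q$ is a finite list of unknown sublinear functions, with constraints of four forms:
\begin{itemize}
\item[(F1)] $f=\max(g,h)$;
\item[(F2)] $f=g+h$;
\item[(F3)] $\emptyset\ne\{f<0\}\subseteq\{g<0\}$;
\item[(F4)] at some point, $f<0$ and $g_1,\dots,g_r\ge0$ (where $r\ge0$).
\end{itemize}
The constraint $f=f+f$ defines $0$, and $g=\max(f,g)$ says $f\le g$. With auxiliary unknowns, we can thus impose any inequality between expressions built by sums and maxima.

The next lemma turns a covering by open sets into a non-strict inequality. Its proof is the usual variational argument for error bounds (cf.\ \cite{Ioffe}).

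\begin{lemma}\label{lem:error}
If $f,f_1,\dots,f_r$ are sublinear and $\{f<0\}\subseteq\bigcup_j\{f_j<0\}$, then $\min(0,f_1,\dots,f_r)\le cf$ for some $c>0$.
\end{lemma}

\begin{proof}
Let $\psi=-\min(0,f_1,\dots,f_r)$. For each nonempty $\rho\subseteq[r]$ such that the $f_j$, $j\in\rho$, are simultaneously negative somewhere, choose $w_\rho$ where they are all at most $-1$. Choose $M>0$ larger than every $|w_\rho|$.

Given $x$, let $y$ minimize $M\psi(y)+|y-x|$. Suppose that $\psi(y)>0$, and put $\rho=\{j\mid f_j(y)<0\}$. Sublinearity gives $f_j(y-\varepsilon w_\rho)\ge f_j(y)+\varepsilon$ for $j\in\rho$. Therefore $\psi(y-\varepsilon w_\rho)\le\psi(y)-\varepsilon$ for small $\varepsilon>0$, which contradicts minimality. So $\psi(y)=0$, whence $f(y)\ge0$ and $|y-x|\le M\psi(x)$. If $\Lambda>0$ is a Lipschitz constant of $f$, then $f(x)\ge-\Lambda M\psi(x)$.
\end{proof}

\begin{proposition}\label{prop:functions}
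From $\C$ and $d$ one can compute, in polynomial time, a function system on $\R^{d+1}$ that is solvable if and only if $\C$ has a convex realization in $\R^d$.
\end{proposition}

\begin{proof}
View codewords as binary strings. List the strings that are not prefixes of codewords but become so when their last digit is deleted. There are at most $n|\C|$ of them. Record each as a pair $(\sigma,\tau)$, its positions of ones and of zeros; here $\sigma\neq\emptyset$. A set is a non-codeword exactly when it contains $\sigma$ and avoids $\tau$ for a listed pair.

Take unknowns $f_0,\dots,f_n$, write $f_\sigma=\max_{i\in\sigma}f_i$, and impose the following.
\begin{enumerate}
\item[(a)] $f_0\le f_i$ for all $i\in[n]$.
\item[(b)] For each nonempty $c\in\C$, at some point $f_c<0$ and $f_j\ge0$ for all $j\in[n]\setminus c$.
\item[(c)] For each listed pair with $\sigma\notin\Delta(\C)$, we have $0\le f_\sigma$.
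\item[(d)] For each other listed pair, a new unknown $g$ satisfies $\emptyset\neq\{f_\sigma<0\}\subseteq\{g<0\}$ and
$$\sum_{i\in\tau}f_i\ \le\ g+\max\Big(\sum_{i\in\tau}f_i,\ \max_{j\in\tau}\sum_{i\in\tau\setminus\{j\}}f_i\Big).$$
\end{enumerate}
The displayed inequality is equivalent to $\min(0,\min_{j\in\tau}f_j)\le g$.

Given a solution, the nonempty patterns of the open convex cones $\{f_i<0\}$, $i\in[n]$, are exactly the nonempty codewords. All these cones lie in the open convex set $\{f_0<0\}$, which misses the origin, so some linear form is positive on all of them. Slice where this form equals $1$, and intersect with a large open ball. This realizes $\C$ in $\R^d$.

Conversely, take a realization, choose $u_i\in U_i$, and let $\gamma_i$ be the gauge function of $U_i-u_i$. Set $f_0(x,s)=-s$ and $f_i(x,s)=\gamma_i(x-su_i)-s$. Then $\{f_i<0\}$ is the open cone over $U_i\times\{1\}$, so (a)--(c) hold. By Lemma~\ref{lem:error}, a positive multiple of $f_\sigma$ serves as $g$ in (d).
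\end{proof}

\subsection{Set systems}

A \emph{set system} is a finite list of unknown sets, with constraints of five forms:
\begin{itemize}
\item[(S1)] $K\cap K'\subseteq K''$ (where $K=K'$ is allowed);
\item[(S2)] $K\cup K'$ is convex;
\item[(S3)] $K$ has nonempty interior;
\item[(S4)] $K$ has empty interior;
\item[(S5)] $K$ meets the interior of $K'$.
\end{itemize}
A \emph{solution} consists of closed convex sets in a Euclidean space of any dimension. Write $\delta_K(v)$ for the distance from $v$ to $K$. A solution in $\R^d$, $d\ge2$, is \emph{regular} if its sets are nonempty, the sets in the constraints (S4) lie in distinct coordinate hyperplanes, and there is $M$ such that each constraint (S1) satisfies
\begin{equation}\label{eq:reg}
\delta_{K''}\le M\max(\delta_K,\delta_{K'}).
\end{equation}

A bound \eqref{eq:reg} is trivial when $K=K'$. It holds for polyhedra with a common point, by Hoffman's theorem \cite{Hoffman}. It also holds for closed convex cones such that $K$ meets $\inte K'$. To see this, choose $w\in K$ whose closed unit ball lies in $K'$. If $\delta_K(v),\delta_{K'}(v)\le\varepsilon$ and $y\in K$ is nearest to $v$, then $y+2\varepsilon w\in K\cap K'$.

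\begin{proposition}\label{prop:sets}
From a function system on $\R^q$ one can compute, in polynomial time, a set system with two properties. If the function system is solvable, then the set system has a regular solution in $\R^{q+2}$. If the set system has any solution, then the function system is solvable.
\end{proposition}

\begin{proof}
Write the coordinates $\xi_1,\dots,\xi_{q+2}$ also as $(x,t_1,t_2)$, and put $t_3=t_1+t_2$. We describe the unknowns together with their intended values. Intersections of unknowns can be named as new unknowns, using (S1).

\emph{The frame.} For each $i$, take unknowns $H_i^\pm$, intended to be $\{\pm\xi_i\ge0\}$. Require that $H_i^+\cup H_i^-$ be convex and that $H_i=H_i^+\cap H_i^-$ have empty interior. Require that $\bigcap_{j\ne i}H_j$ meet the interiors of both $H_i^+$ and $H_i^-$. We denote intersections of these unknowns by their intended values, such as $\{t_1\le0\}$, $\Pi=\{x=0\}$ and $\Lambda_k=\{x=0,\,t_k=0\}$ for $k=1,2$. Require that every unknown of the system contain $O=\bigcap_iH_i$.

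One more unknown $\Lambda_3\subseteq\Pi$ is intended to be $\{x=0,\,t_3=0\}$. Require that it meet the interiors of $\{t_1\ge0\ge t_2\}$ and of $\{t_1\le0\le t_2\}$, and that $\Lambda_3\cap\{t_1=0\}\subseteq O$.

\emph{The functions.} For each unknown function $f$ and $k=1,2,3$, take an unknown $E_k(f)\supseteq\Lambda_k$, intended to be $\{f(x)\le t_k\}$. Require that $\Pi$ meet $\inte E_1(f)$, and that
\begin{gather*}
\Pi\cap E_1(f)\subseteq\{t_1\ge0\},\\
E_1(f)\cap\{t_2=0\}=E_3(f)\cap\{t_2=0\},\qquad E_2(f)\cap\{t_1=0\}=E_3(f)\cap\{t_1=0\}.
\end{gather*}

\emph{The constraints} are translated as follows.
\begin{itemize}
\item[(F1)] $E_1(f)=E_1(g)\cap E_1(h)$.
\item[(F2)] $E_1(g)\cap E_2(h)\subseteq E_3(f)$, and $(E_3(f)\cap E_1(g))\cup(E_3(f)\cap E_2(h))$ is convex.
\item[(F3)] $E_1(f)\cap\{t_1=0\}\subseteq E_1(g)$, together with the translations of (F4), with $r=0$, for $f$ and for $g$.
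\item[(F4)] A new unknown $W\supseteq\Pi$ meets the interior of $E_1(f)\cap\{t_1\le0\}$, and $W\cap E_1(g_j)\subseteq\{t_1\ge0\}$ for each $j$. Its intended value is $(\R_{\ge0}x_0)\times\R^2$, where $x_0$ is the point in (F4).
\end{itemize}

If the function system is solvable, the intended values form a solution. In particular, the union in (F2) is all of $E_3(f)$. Each intersection of two different unknowns involves two polyhedral cones, or two cones one of which meets the interior of the other. So the solution is regular.

Now take any solution. For each $i$, the set $\bigcap_{j\ne i}H_j$ contains a segment from $\inte H_i^+$ to $\inte H_i^-$. This segment lies in the interior of $H_i^+\cup H_i^-$ and meets $H_i$, in a point $o_i\in O$. The barycenter $o$ of the $o_i$ lies in $O$ and is interior to every $H_i^+\cup H_i^-$.

Take $o$ as origin and replace each set $K$ by the cone $\R_{\ge0}K$, which need not be closed. All the sets contain $o$, so this operation commutes with their intersections and unions and preserves the constraints. The original $H_i^\pm$ are closed, have disjoint nonempty interiors, and cover a neighborhood of $o$. Their cones are therefore $\{\pm\xi_i\ge0\}$ for a nonzero linear form $\xi_i$. The conditions on $\bigcap_{j\ne i}H_j$ make these forms independent. Their common kernel $O$ lies in every cone, so we may divide by it and work in $\R^{q+2}$ with coordinates $\xi_i$.

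The cone $\Lambda_3$ contains vectors in two opposite open quadrants of $\Pi$. A positive combination of them has $t_1=0$, and so is zero. After rescaling $t_2$, the cone $\Lambda_3$ contains the intended line.

Each $E_k(f)$ is thus invariant under translation along the intended line $\Lambda_k$. The two equations give a single convex cone $G\subseteq\R^{q+1}$ with $E_k(f)=\{(x,t_k)\in G\}$ for $k=1,2,3$. The conditions involving $\Pi$ show that $(0,1)\in\inte G$ and $(0,-1)\notin G$. Hence $f(x)=\inf\{t\mid(x,t)\in G\}$ is finite and sublinear, and
$$\{f(x)<t_k\}\subseteq E_k(f)\subseteq\{f(x)\le t_k\}.$$

These functions satisfy (F1). In (F2), the inclusion gives $f\le g+h$. If $f(x)<g(x)+h(x)$, choose $t_1<g(x)$ and $t_2<h(x)$ with $t_1+t_2>f(x)$. The point $(x,t_1,t_2)$ is outside the union in (F2), but for large $T$ both points $(x,t_1\pm T,t_2\mp T)$ are inside it. This contradicts convexity.

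In (F4), we get $x$ with $f(x)<0$ and $\{x\}\times\R^2\subseteq W$, and so $g_j(x)\ge0$ for all $j$. In (F3), we get $\{f<0\}\subseteq\{g\le0\}$, with both functions somewhere negative. Taking interiors finishes the proof.
\end{proof}

\begin{lemma}\label{lem:S5}
Fix $d\ge2$. A constraint (S5) can be replaced by $O(d^2)$ new unknowns and constraints of types (S1)--(S3), including at least one of type (S3), as follows. Every solution of the new system satisfies the old one, and every regular solution of the old system in $\R^d$ extends to a regular solution of the new one.
\end{lemma}

\begin{proof}
Take unknowns $Q_{k,j}$ for $0\le k\le j\le d$. Require that each $Q_{0,j}$ have nonempty interior and lie in $K'$, and that $Q_{d,d}\subseteq K$. For each $k<j$, take two further unknowns $A,A'$ with
$$Q_{k,k}\subseteq A,\qquad Q_{k,j}\subseteq A',\qquad A\cup A'\text{ convex},\qquad A\cap A'\subseteq Q_{k+1,j}.$$
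In a solution, every segment from $Q_{k,k}$ to $Q_{k,j}$ meets $Q_{k+1,j}$, by connectedness. By induction, every $Q_{k,j}$ meets $\inte K'$, and hence so does $K$.

Conversely, let $p\in K\cap\inte K'\subseteq\R^d$. Choose a $d$-simplex in $\inte K'$ with barycenter $p$ and barycentric coordinates $\beta_0,\dots,\beta_d$. Let $Q_{0,j}$ be a small cube about vertex $j$. Recursively, let $A,A'$ be the two closed parts into which $\beta_k=1/(d+1)$ cuts the convex hull of $Q_{k,k}\cup Q_{k,j}$, and put $Q_{k+1,j}=A\cap A'$.

As the cubes shrink, $Q_{k,j}$ tends to the point with $\beta_i=1/(d+1)$ for $i<k$, with $\beta_j=(d+1-k)/(d+1)$, and with all other coordinates zero. So for small cubes each cut separates $Q_{k,k}$ from $Q_{k,j}$, and $Q_{d,d}=\{p\}$. All the new sets are polytopes, so the extension is regular.
\end{proof}

\section{From set systems to cubic flag codes}\label{sec:code}

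\begin{theorem}\label{thm:code}
From a set system with constraints of types (S1)--(S4), at least one of type (S3), one can compute in polynomial time the canonical form of a cubic flag code $\D$ with no local obstructions such that
$$\text{the system has a regular solution}\ \Longrightarrow\ \D\text{ is convex}\ \Longrightarrow\ \text{the system has a solution}.$$
\end{theorem}

We will place the neurons in wedges around a subspace of codimension two, and the solution will appear on that subspace. Cyclic families of neurons, called \emph{rings}, force the subspace to be present in every realization. They are modeled on the six half-planes used in \cite[Section 2.3]{CGIK} to separate open from closed convexity. Their analysis uses forced crossings of segments, as in \cite{LSW,JLY}.

\subsection{The code}

Let $N$ be the number of constraints (S3), and put $L=3N+6$ and $m=3L+1$. Each neuron will have an open \emph{arc} in the circle $\R/m\Z$, of length less than $m/3$.

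For each constraint $a$ of type (S3), ring $a$ consists of neurons $V_{a,j}$, $j\in\Z/m\Z$, with arcs $(j-0.1,\,j+L+0.1)$. Let $c_a(\theta)$ be the set of neurons of ring $a$ whose arcs contain $\theta$. The arcs of $V_{a,k-L}$ and $V_{a,k}$ meet in the \emph{station} $(k-0.1,\,k+0.1)$.

The $N+1$ integers $k=3,6,\dots,3N+3$ are \emph{sites}. Each site has its own copy of the neurons and rules in Table~\ref{tab:code}, with arcs measured from $k$. A rule $M\,M'\to M''$ says that a codeword containing the premises $M,M'$ contains the conclusion $M''$. Several conclusions separated by commas stand for several rules. The rule $W\to(P'\text{ or }Q')$ is the \emph{cover rule}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
One copy for & Neurons and arcs & Rules\\
\midrule
the site & $B$: $(-1.2,-0.8)$;\quad $H$: $(-0.2,1.2)$ & $S_1\to T_1$;\quad $S_2\to T_2$\\
& $S_1$: $(-0.2,0.3)$;\quad $S_2$: $(0.7,1.2)$ & $T_1\to H$;\quad $T_2\to H$\\
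& $T_1$: $(-0.2,0.5)$;\quad $T_2$: $(0.5,1.2)$ &\\
\midrule
each unknown $K$ & $X_K$: $(0.2,0.8)$ &\\
\midrule
each (S1) & $P,R$: $(0.2,0.6)$ & $X_K\,S_1\to P$;\quad $X_{K'}\,S_2\to Q$\\
& $Q$: $(0.4,0.8)$ & $P\,Q\to R$;\quad $R\,S_1\to X_{K''}$\\
\midrule
each (S2) & $P',Q'$: $(0.2,0.8)$ & $X_K\,S_1\to P',W$;\quad $X_{K'}\,S_1\to Q',W$\\
& $W$: $(0.2,0.3)$ & $P'\,S_2\to X_K$;\quad $Q'\,S_2\to X_{K'}$\\
& & $W\to(P'\text{ or }Q')$\\
\midrule
each (S3), say $a$ & $O_a$: $(-0.2,0.8)$ & $V_{a,k-1-L}\,V_{a,k-1}\to B$\\
& & $V_{a,k-L}\,V_{a,k}\to S_1,O_a$\\
& & $V_{a,k+1-L}\,V_{a,k+1}\to S_2$;\quad $O_a\,S_2\to X_K$\\
\midrule
each (S4) & $Y_1$: $(0.2,0.6)$;\quad $Y_2$: $(0.4,0.8)$ & $X_K\,S_1\to Y_1$;\quad $X_K\,S_2\to Y_2$\\
\bottomrule
\end{tabular}
\caption{The neurons and rules at site $k$. In each row, $K,K',K''$ are the unknowns in the constraint.}\label{tab:code}
\end{table}

Two neurons are \emph{compatible} if their arcs meet, they do not belong to different rings, and they are not the pair $Y_1,Y_2$ of one constraint. A \emph{clique} is a set of pairwise compatible neurons. The arcs of a nonempty clique all meet one of them, so their union is not the whole circle. By Helly's theorem on the line, they intersect in a nonempty open interval.

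\begin{definition}
The codewords of $\D$ are the cliques $c$ that obey all the rules and satisfy the following: for some $\theta$ in all the arcs of $c$, the set of ring neurons in $c$ is empty or equals $c_a(\theta)$ for some $a$.
\end{definition}

\subsection{The canonical form}

\begin{lemma}\label{lem:closure}
Let $\sigma$ be a clique whose arcs contain $\theta$, and let $\sigma^*$ be its closure under all rules except the cover rules. Then $\sigma^*$ is a clique whose arcs contain $\theta$, and it has the same ring neurons as $\sigma$. Each of its members can be derived from at most two members of $\sigma$.
\end{lemma}

\begin{proof}
The arc of a conclusion contains the intersection of the arcs of its premises, and no conclusion is a ring neuron. A neuron $Y_1$ can be derived only when $\theta\in(0.2,0.3)$, outside the arc of $Y_2$, and symmetrically for $Y_2$. This proves the first assertions.

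The rules with two premises fall into four groups, which apply at disjoint positions. At stations, both premises are ring neurons, and only one such pair lies in $\sigma$. In $(0.2,0.3)$, one premise is $S_1$, which cannot be derived there. In $(0.7,0.8)$, the same holds for $S_2$. In $(0.4,0.6)$, the rules are $P\,Q\to R$, and neither premise can be derived there. In every case a derivation starts from at most two members of $\sigma$.
\end{proof}

\begin{proposition}\label{prop:CF}
The code $\D$ is a cubic flag code with no local obstructions, and the faces of $\Delta(\D)$ are the cliques. Its canonical form is computable in polynomial time.
\end{proposition}

\begin{proof}
Call a pseudo-monomial of $J_\D$ \emph{small} if it is $x_ix_j$ with $i,j$ incompatible, or $x_i(1-x_j)$, or $x_ix_j(1-x_k)$, or $x_i(1-x_j)(1-x_k)$ with $j,k$ compatible. Suppose that $\sigma\ne\emptyset$ and that no small element divides $x_\sigma\prod_{j\in\tau}(1-x_j)$. We construct a codeword containing $\sigma$ and avoiding $\tau$. The set $\sigma$ is a clique; let $\Theta$ be the intersection of its arcs.

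First suppose that $\sigma$ contains a neuron $V$ of ring $a$. We claim that $c_a(\theta)$ avoids $\tau$ for some $\theta\in\Theta$. Otherwise $\Theta$ is covered by arcs of ring $a$ belonging to $\tau$. Each of these meets the arc of $V$ in a proper initial or terminal segment. Let $V',V''\in\tau$ give the longest segments of the two kinds, where these exist. If the two segments overlap, then $x_V(1-x_{V'})(1-x_{V''})$ is a small element. If not, the interval $\Theta$ lies in one of them, say the initial segment given by $V'$. Let $M\in\sigma$ be a neuron whose arc determines the right endpoint of $\Theta$. Then $x_Vx_M(1-x_{V'})$ is a small element. Both cases are excluded, which proves the claim.

We may also arrange that, if $\theta$ lies in station $k$, then $V_{a,k-L}$ and $V_{a,k}$ both lie in $\sigma$. Indeed, if $V_{a,k-L}\notin\sigma$, move $\theta$ to $k+0.1$. Every other arc meeting the station contains this point, so $\theta$ stays in $\Theta$ and $c_a(\theta)$ shrinks. If instead $V_{a,k}\notin\sigma$, move $\theta$ to $k-0.1$.

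Now form $\sigma^*\cup c_a(\theta)$. If $\sigma$ has no ring neuron, choose any $\theta\in\Theta$ and use $\sigma^*$ alone. This set avoids $\tau$, by Lemma~\ref{lem:closure} and the choice of $\theta$. The added ring neurons activate no new rule. For each $W\in\sigma$, add one of the corresponding $P',Q'$ that is not in $\tau$. This is possible because $x_W(1-x_{P'})(1-x_{Q'})$ is small. It activates no rule, since then $\theta\in(0.2,0.3)$ lies outside the arc of $S_2$. Any $W\in\sigma^*\setminus\sigma$ was derived together with its $P'$ or its $Q'$. We have obtained the required codeword.

Hence every element of $\CF(J_\D)$ is small. Taking $\tau=\emptyset$ shows that every clique is a face. The signature of Theorem~\ref{thm:local} would require some $x_i(1-x_j)(1-x_k)\in\CF(J_\D)$ with $j,k$ incompatible, so there are no local obstructions.

Finally, a pseudo-monomial lies outside $J_\D$ exactly when a codeword of the form just constructed witnesses this. Only polynomially many positions of $\theta$ are distinguishable. So we can test all pseudo-monomials of degree at most three in polynomial time.
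\end{proof}

\subsection{From a regular solution to a realization}

\begin{proposition}\label{prop:realize}
If the set system has a regular solution, then $\D$ is convex.
\end{proposition}

\begin{proof}
Let the solution lie in $\R^d$, with constant $M$ in \eqref{eq:reg}. We work with points $(v,e)\in\R^d\times\R^2$. A nonzero $e$ has \emph{direction} $\theta\in\R/m\Z$ if its angle is $2\pi\theta/m$.

The closures of the arcs of all site neurons lie in an open half-circle. Choose a linear form $h(e)$ that is positive in these directions. At each site choose two more linear forms $u(e)$ and $\ell(e)$, with directions measured from the site:
\begin{itemize}
\item $u$ vanishes in direction $0.5$, and $u\le-h$ on $(0.2,0.3)$, and $u\ge h$ on $(0.7,0.8)$;
\item $\ell-h$ changes from negative to positive at direction $0.3$, and $\ell\ge Mh$ on $(0.4,0.6)$.
\end{itemize}

For each constraint $a$ of type (S3), choose an interior point $w_a$ of its set, with the $w_a$ pairwise linearly independent. Choose distinct numbers $h_a>|w_a|$, all larger than $2(1+\delta_K(0))$ for every unknown $K$. For $a\ne b$, the difference $(1-h/h_a)w_a-(1-h/h_b)w_b$ is affine in $h$ and never vanishes, so it is bounded away from zero. Choose $r\in(0,1)$ less than half of each such bound, and so small that the $r$-ball about each $w_a$ lies in the corresponding set.

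The receptive field of a neuron consists of the $(v,e)$ such that $e\ne0$ has direction in its arc and the following condition holds.
\begin{center}\small
\begin{tabular}{ll@{\qquad\qquad}ll}
\toprule
$B,H,S_1,S_2,T_1,T_2$ & no condition & $R$ & $\delta_{K''}(v)<\ell$\\
$X_K,O_a,P,P'$ & $\delta_K(v)<h$ & $Y_1$ & $v_i+u<0$\\
$Q,Q'$ & $\delta_{K'}(v)<h$ & $Y_2$ & $v_i+u>0$\\
$W$ & $\delta_{K\cup K'}(v)<h$ & $V_{a,j}$ & $|v-(1-h/h_a)w_a|<r$\\
\bottomrule
\end{tabular}
\end{center}
For $Y_1$ and $Y_2$, the index $i$ is that of the coordinate hyperplane containing $K$. All these sets are open and convex.

Incompatible neurons have disjoint fields, and at each point the active ring neurons are none or some $c_a(\theta)$. The rules also hold. The rule $P\,Q\to R$ follows from \eqref{eq:reg} and $\ell\ge Mh$. The rule $R\,S_1\to X_{K''}$ follows from $\ell\le h$ on $(0.2,0.3)$. The rules for $Y_1,Y_2$ follow from $|v_i|\le\delta_K(v)<h$. The rule concluding $O_a$ holds because $\delta_K(v)\le h|w_a|/h_a<h$ on ring $a$ wherever $h>0$. The other rules are immediate. Thus the realized code is contained in $\D$.

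By Theorem~\ref{thm:mono}, it remains to show that the fields of any clique $\sigma$ have a common point. This is clear if $\sigma$ has only ring neurons. Otherwise its common interval $\Theta$ lies at one site. Let $a$ be the ring that meets $\sigma$, or any ring if there is none. Take $e$ with direction in $\Theta$ and $h(e)=h_a$, and take $|v|<r$. All conditions then hold, except possibly those for neurons $R$, $Y_1$ and $Y_2$. The conditions for $R$ hold whenever $\ell>h/2$.

If $0.5\in\ol\Theta$, choose $v$ with $v_i<0$ for each $Y_1\in\sigma$ and $v_i>0$ for each $Y_2\in\sigma$. This is possible because different constraints (S4) use different coordinates. Then take the direction of $e$ sufficiently close to $0.5$.

If $0.5\notin\ol\Theta$, the list of endpoints shows that $\Theta$ lies to the left of $0.3$ or to the right of $0.7$. Take $v=0$ and a direction close to the right endpoint of $\Theta$. In the first case $\sigma$ contains no $Y_2$, we have $u<0$, and that endpoint is $0.3$ if $\sigma$ contains some $R$. In the second case $\sigma$ contains no $Y_1$ and no $R$, and $u>0$.
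\end{proof}

\subsection{From a realization to a solution}

Fix any convex realization of $\D$, in a Euclidean space $E$. We use the same letter for a neuron and its receptive field. Consider one ring, omit its index, and put $A_k=V_{k-L}\cap V_k$. This set is nonempty and lies in $V_j$ for $k-L\le j\le k$.

For $i\le k\le i+L$ we have $V_i\subseteq V_{k-L}\cup V_k$. By connectedness,
\begin{equation}\label{eq:cross}
\text{every segment from }V_i\cap V_{k-L}\text{ to }V_i\cap V_k\text{ meets }A_k.
\end{equation}
In particular,
\begin{equation}\label{eq:between}
\text{for }i<k<l\le i+L,\text{ every segment from }A_i\text{ to }A_l\text{ meets }A_k.
\end{equation}
Call a site $k$ \emph{good} for the ring if $\ol{A_{k-1}}\cap\ol{A_k}\cap\ol{A_{k+1}}$ is nonempty and its affine hull has codimension at most two. Otherwise call it \emph{bad}.

\begin{lemma}\label{lem:ring}
Each ring has at most one bad site.
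\end{lemma}

\begin{proof}
\emph{Step 1: some affine map $\R^2\to E$ has image meeting every $A_k$.} Choose an affine map $\R^3\to E$ whose image meets $A_0,A_L,A_{2L}$ and $A_{3L}$. By \eqref{eq:between}, the image meets every $A_k$. Pull the sets back to $\R^3$, choose $p(k)\in A_k$, and interpolate linearly to get a loop $p:\R/m\Z\to\R^3$. Then $p(\theta)\in V_j$ whenever $\theta\in[j,j+L]$.

Consider the signed volume of the four points $p(\theta+im/4)$, $i=0,1,2,3$. Increasing $\theta$ by $m/4$ permutes the points cyclically, and so reverses the sign. Hence the points are coplanar for some $\theta$. Every integer $k$ lies between two consecutive parameters $\theta'$ and $\theta'+m/4$. Since $m/4+1\le L$, we can apply \eqref{eq:cross} with $i=\lfloor\theta'\rfloor$ to the two corresponding points. So their plane meets $A_k$.

The property just proved is stable under perturbation of the map, because the $A_k$ are open. A generic affine map from $\R^2$ misses any given finite collection of flats of codimension at least three. We may therefore assume that the image misses $\ol{A_{k-1}}\cap\ol{A_k}\cap\ol{A_{k+1}}$ for each bad site $k$. Pull all the sets back to $\R^2$. For bad sites, these triple intersections of closures are now empty.

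\emph{Step 2: for every $j$, there are $L$ consecutive indices outside $[j,j+L]$ for which the sets $\ol{A_k}$ have a common point.} The sets $V_j$ and $V_{j+L+1}$ are disjoint. Choose an affine function $\lambda$ that is negative on the first and positive on the second. Put $\varphi(x)=\lambda(x)+\varepsilon|x|^2$ and $\mu_k=\inf_{A_k}\varphi$. For small $\varepsilon>0$ we have $\mu_k<0$ for all $k\in[j,j+L]$, whereas $\mu=\max_k\mu_k\ge0$.

Choose $b$ with $\mu_b<\mu_{b+1}=\mu$. For $b+1<l\le b+L$, property \eqref{eq:between} and the convexity of $\varphi$ give $\mu_{b+1}\le\max(\mu_b,\mu_l)$. Thus $\mu_l=\mu$. In particular, the indices $b+1,\dots,b+L$ lie outside $[j,j+L]$.

Choose $z\in\ol{A_{b+L}}$ with $\varphi(z)=\mu$, and $y\in A_b$ with $\varphi(y)<\mu$. Passing to the limit in \eqref{eq:between}, the segment $[y,z]$ meets $\ol{A_k}$ for $b<k<b+L$. But $\varphi<\mu$ on this segment except at $z$. So $z$ lies in all these closures.

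\emph{Step 3.} Suppose that $k<k'$ are bad sites, so $3\le k'-k\le L-6$. Apply Step 2 with $j=k+L+2$. The resulting block of $L$ indices lies in $[k-L+2,\,k+L+1]$. If it starts at or before $k-1$, it contains $k-1,k,k+1$. Otherwise it contains $[k+2,\,k+L-1]$, and hence $k'-1,k',k'+1$. Both cases contradict Step 1.
\end{proof}

\begin{proposition}\label{prop:recover}
If $\D$ is convex, then the set system has a solution.
\end{proposition}

\begin{proof}
There are $N$ rings and $N+1$ sites, so some site $k$ is good for every ring. We use only the site neurons at $k$. Let $\Sigma_a$ be the triple intersection of closures for ring $a$, and put
$$F=\ol B\cap\ol{S_1}\cap\ol{S_2}.$$
The rules give $\Sigma_a\subseteq F\cap\ol{O_a}$.

Choose an affine function $g$ that is negative on $T_1$ and positive on $T_2$. Choose another, $\eta$, that is negative on $B$ and positive on $H$. Both vanish on $F$. They are linearly independent, because $g$ takes both signs on $H$. Hence $Z=\{g=\eta=0\}$ is a flat of codimension two containing $F$. We claim that the sets
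$$K=\ol{X_K}\cap F$$
form a solution in $Z$.

If two open convex sets meet, the intersection of their closures is the closure of their intersection. The two premises of any rule are compatible, so their fields meet. Therefore every rule remains true for closures. On $F$, the premises $S_1$ and $S_2$ are automatically satisfied.

For (S1), we obtain $K\cap K'\subseteq F\cap\ol P\cap\ol Q\subseteq F\cap\ol R\subseteq K''$.

For (S2), we obtain $K\cup K'\subseteq F\cap\ol W\subseteq F\cap(\ol{P'}\cup\ol{Q'})\subseteq K\cup K'$. So the union equals the convex set $F\cap\ol W$.

For (S3), we obtain $\Sigma_a\subseteq K$. Since $\Sigma_a$ has codimension at most two in $E$, the set $K$ has nonempty interior in $Z$.

For (S4), choose an affine function $f$ that is negative on $Y_1$ and positive on $Y_2$. Then $f$ vanishes on $K\subseteq\ol{Y_1}\cap\ol{Y_2}$. The four sets $Y_i\cap T_j$ are nonempty and lie in $H$. So $(f,g)$ takes all four strict sign patterns at points where $\eta>0$, and $f,g,\eta$ are linearly independent. Thus $f$ does not vanish identically on $Z$, and $K$ has empty interior in $Z$.
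\end{proof}

Propositions~\ref{prop:CF}, \ref{prop:realize} and \ref{prop:recover} prove Theorem~\ref{thm:code}.

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with any function system on $\R^q$. Apply Proposition~\ref{prop:sets}, remove the constraints (S5) by Lemma~\ref{lem:S5} in dimension $q+2$, and apply Theorem~\ref{thm:code}. The resulting code $\D$ is convex if and only if the function system is solvable. Now use the function system of Proposition~\ref{prop:functions}. Every step takes polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
If $s=1$, then $\CF^1(J_\C)$ is empty, so $[n]\in\C$. If $t=1$ or $r\le2$, then $|\tau|\le1$ throughout, so $\C$ is intersection-complete. In both cases $\C$ is convex (signatures B-1 and B-4 of \cite{sig}). In the remaining cases the class contains all cubic flag codes.
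\end{proof}

For the last corollary we encode a standard undecidable problem by an invariant convex function. Folkerts \cite{Folkerts} uses a related encoding, by relations among convex sets, in the setting of mixed volumes.

\begin{proof}[Proof of Corollary~\ref{cor:nosig}]
Consider rational column-stochastic $k\times k$ matrices $A_1,\dots,A_r$, a rational probability vector $\alpha$, a vector $\beta\in\{0,1\}^k$ and a rational $\lambda\in(0,1)$. It is undecidable whether
\begin{equation}\label{eq:pfa}
\beta\cdot A\alpha\le\lambda\quad\text{for every product $A$ of the $A_i$, including the empty product}
\end{equation}
(the emptiness problem for probabilistic automata; see \cite{Paz,BC}). Instances violating \eqref{eq:pfa} can be enumerated, so those satisfying it cannot. By the proof of Theorem~\ref{thm:main}, it suffices to express \eqref{eq:pfa} by a function system.

Work on $\R^{2k}$. Take $2k$ pairs of unknowns with $\xi_i+\xi_i'=0$, which forces them to be linear. By (F4), require for each $i$ a point where $\xi_i<0$ and $\xi_j,\xi_j'\ge0$ for all $j\ne i$. The $\xi_i$ are then coordinates, which we call $(x,y)$. Put $s=\sum_ix_i$, and let $\|\cdot\|$ be the $\ell_1$ norm. After clearing denominators, we can impose on two more unknowns the inequalities
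\begin{gather*}
\beta\cdot x\le f\le\|x\|,\qquad g\le\|y\|,\qquad f\le\lambda|s|+\|x-s\alpha\|,\\
f\le g+\|x-y\|,\qquad g\le f+\|y-A_ix\|\quad(1\le i\le r).
\end{gather*}
In a solution, sublinearity shows that $f$ depends only on $x$ and $g$ only on $y$. Then $f(A_ix)\le g(A_ix)\le f(x)$, and so $\beta\cdot A\alpha\le f(A\alpha)\le f(\alpha)\le\lambda$.

Conversely, if \eqref{eq:pfa} holds, let $f(x)=\sup_A\beta\cdot Ax$ and $g(y)=f(y)$. These functions are sublinear and $1$-Lipschitz, with $f(A_ix)\le f(x)$ and $f(s\alpha)\le\lambda|s|$. So they solve the system.
\end{proof}

Our results concern open convex sets, and we do not know whether the same reduction exists for closed convex codes. We also do not know whether both cubic shapes are needed. Without $x_i(1-x_j)(1-x_k)$, every cubic flag code is convex. It remains open whether a cubic flag code with no element $x_ix_j(1-x_k)$ and no local obstruction must be convex.

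\end{document}
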